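# A Short Proof of Dimension Reduction in Singularly Perturbed Continuous-Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A *continuous-time Bayesian network* (CTBN) describes a multi-component Markov process through local transition rates. Friedman and Kupferman showed that when some components become infinitely fast, the others follow a Markov process with averaged rates. We give a short and complete proof of this theorem. Slow transitions are allowed only at the rings of a Poisson clock whose rate does not depend on the separation of scales. Given the clock, the probability of a slow trajectory is a finite product of matrices. In the limit every other factor has rank one, and the product becomes the corresponding probability for the reduced process. This one computation gives the product form of the limit, the effective master equation, and convergence of the whole slow trajectory in total variation.

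## 1 Introduction

Markov models of chemical and biological systems often combine transitions whose rates differ by orders of magnitude. The rate matrix of such a model has the form

$$\mathbb Q=\frac1\epsilon\mathbb Q^{\rm fast}+\mathbb Q^{\rm slow},\qquad \epsilon\ll1. \tag{1}$$

One expects the fast components to equilibrate between slow transitions, so that the slow components feel only averaged rates. The main theorem of Friedman and Kupferman [2006] states this for *continuous-time Bayesian networks* (Nodelman et al. [2002]). Their proof, given as a sketch, passes to the limit in an integral form of the master equation.

The theorem is an instance of the *averaging principle*. Other proofs use semigroup convergence (Kurtz [1973], Bobrowski [2016]), asymptotic expansions (Yin and Zhang [1998], Pavliotis and Stuart [2008]), spectral decompositions (Burgarth et al. [2019]), martingale problems (Kurtz [1992], Lahbabi and Legoll [2013]), or an analysis of successive jumps (Kagan et al. [2025]).

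A direct argument faces one obstacle: the times of the slow transitions depend on the fast trajectory, so conditioning on them distorts the fast dynamics. In this paper we condition instead on a larger set of *candidate* times, drawn in advance. This is the classical device of *uniformization* (Jensen [1953]; see Rao and Teh [2013] for its use in CTBN inference), applied to the slow transitions alone. The candidate times then do not depend on $\epsilon$, and between them the fast components run undisturbed. The theorem follows from the definition of ergodicity and bounded convergence.

The theorem is stated in Section 3, and its entire proof is Appendix A. Sections 4 and 5 derive the reduced network and an error bound. Section 6 compares the proof with earlier ones.

## 2 Continuous-time Bayesian networks

Let $X(t)=(X_1(t),\dots,X_M(t))$ be a time-homogeneous Markov process with right-continuous paths on a finite space $S=S_1\times\dots\times S_M$. We write distributions as row vectors and denote by $\mathbf 1$ a column of ones. The distribution $\boldsymbol p(t)$ of $X(t)$ solves the *master equation* $d\boldsymbol p/dt=\boldsymbol p\,\mathbb Q$.

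In a CTBN, a directed graph assigns to each component $i$ a set of parents $\mathrm{Par}(i)$, and the entries of $\mathbb Q$ are

$$q_{a,b}=\sum_{i=1}^M q^{i|\mathrm{Par}(i)}_{a_i,b_i|P_i(a)}\prod_{j\ne i}\delta_{a_j,b_j}. \tag{2}$$

Here $P_i(a)$ is the restriction of the state $a$ to $\mathrm{Par}(i)$. For each value of $P_i(a)$, the numbers $q^{i|\mathrm{Par}(i)}_{a_i,b_i|P_i(a)}$ form a rate matrix on $S_i$, called a *conditional rate matrix*.

The *total variation distance* between two distributions is the supremum, over all events, of the difference between the probabilities they assign to the event.

## 3 Singularly perturbed CTBNs

Partition the components into sets $I_{\rm slow}$ and $I_{\rm fast}$, with state spaces $S_{\rm slow}$ and $S_{\rm fast}$. We write $X=(Y,Z)$, where $Y$ is the slow part and $Z$ the fast part. Slow states are denoted by $\alpha,\beta$ and fast states by $\zeta$.

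Suppose that the conditional rates of the fast components are proportional to $1/\epsilon$. Splitting the sum (2) then gives (1). Fast transitions preserve $Y$, so $\mathbb Q^{\rm fast}$ is block diagonal. Its block $\mathbb F_\alpha$ is the rate matrix of the fast components when the slow ones are frozen at $\alpha$.

**Assumption 3.1** *The matrices $\mathbb Q^{\rm fast}$ and $\mathbb Q^{\rm slow}$ are independent of $\epsilon$, and each $\mathbb F_\alpha$ is ergodic. That is, there is a distribution $\boldsymbol\pi_\alpha=(\pi_{\zeta|\alpha})_\zeta$ on $S_{\rm fast}$ such that*

$$e^{s\mathbb F_\alpha}\longrightarrow\mathbf 1\boldsymbol\pi_\alpha\qquad\text{as } s\to\infty. \tag{3}$$

This is the hypothesis of Friedman and Kupferman. It holds whenever each $\mathbb F_\alpha$ has a unique stationary distribution, as recalled in Appendix B.

For a matrix $\mathbb B$ indexed by $S$, let $\mathbb B_{\alpha\beta}$ denote its block from slow state $\alpha$ to slow state $\beta$. Define the *effective rate matrix* $\tilde{\mathbb Q}$ on $S_{\rm slow}$ by

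$$\tilde q_{\alpha,\beta}=\boldsymbol\pi_\alpha\,\mathbb Q^{\rm slow}_{\alpha\beta}\,\mathbf 1. \tag{4}$$

Substituting (2) gives

$$\tilde q_{\alpha,\beta}=\sum_{i\in I_{\rm slow}}\tilde q^{\,i}_{\alpha,\beta}\prod_{j\in I_{\rm slow}\setminus\{i\}}\delta_{\alpha_j,\beta_j},
\qquad
\tilde q^{\,i}_{\alpha,\beta}=\sum_{\zeta\in S_{\rm fast}}\pi_{\zeta|\alpha}\,q^{i|\mathrm{Par}(i)}_{\alpha_i,\beta_i|P_i((\alpha,\zeta))}, \tag{5}$$

which are Equations (6) and (7) of their paper.

**Theorem 3.1** *Suppose that Assumption 3.1 holds, and fix any initial distribution $\boldsymbol p(0)$, with slow marginal $\tilde{\boldsymbol p}(0)$. Then $\tilde{\mathbb Q}$ is a rate matrix, and for every $t>0$,*

$$\lim_{\epsilon\to0}p_{(\alpha,\zeta)}(t)=\pi_{\zeta|\alpha}\,\tilde p_\alpha(t),
\qquad\text{where}\qquad
\frac{d\tilde{\boldsymbol p}}{dt}=\tilde{\boldsymbol p}\,\tilde{\mathbb Q}. \tag{6}$$

*More strongly, let $\tilde Y$ be the Markov process with rate matrix $\tilde{\mathbb Q}$ and initial distribution $\tilde{\boldsymbol p}(0)$. Given $\tilde Y$, draw $\tilde Z$ from $\boldsymbol\pi_{\tilde Y(t)}$. Then, as $\epsilon\to0$,*

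$$\operatorname{Law}\big(Y|_{[0,t]},\,Z(t)\big)\longrightarrow\operatorname{Law}\big(\tilde Y|_{[0,t]},\,\tilde Z\big)\qquad\text{in total variation.} \tag{7}$$

Statement (6) is Theorem 3.1 of Friedman and Kupferman. Statement (7) also contains their assertion that the slow components converge weakly to a Markov process.

*Remark.* At $t=0$, formula (6) holds exactly when $\boldsymbol p(0)$ already has the product form. This exception is the boundary layer noted in their appendix.

## 4 Dimension reduction of CTBNs

The effective process is again a CTBN. For a slow component $i$, let $U_i$ be the smallest set of fast components that contains the fast parents of $i$ and the fast parents of each of its own members. Let $\widetilde{\mathrm{Par}}(i)$ consist of the slow components, other than $i$, that are parents of $i$ or of a member of $U_i$. The following is Theorem 4.2 of Friedman and Kupferman with a stronger mode of convergence. The argument about the graph is theirs.

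**Corollary 4.1** *Under Assumption 3.1, the law of $Y$ on any bounded time interval converges in total variation to that of the CTBN with parent sets $\widetilde{\mathrm{Par}}(i)$, conditional rates $\tilde q^{\,i}$, and initial distribution $\tilde{\boldsymbol p}(0)$.*

*Proof.* By (5) and (7), it suffices to show that $\tilde q^{\,i}_{\alpha,\beta}$ depends on $\alpha$ only through the coordinates in $\{i\}\cup\widetilde{\mathrm{Par}}(i)$. Freeze the slow state at $\alpha$. The rates of the components in $U_i$ involve no fast component outside $U_i$. These components therefore form a Markov process, whose rate matrix depends only on the stated coordinates of $\alpha$. The same is true of its limiting distribution, which by (3) is the $U_i$-marginal of $\boldsymbol\pi_\alpha$. The average in (5) uses only this marginal, the state of $i$, and the states of the slow parents of $i$. ∎

*Remark.* If no edge joins two fast components, each may have its own scale $\epsilon_i$. The frozen fast transition matrix over a time $\tau>0$ is then a tensor product of one-component transition matrices, and it tends to $\mathbf 1\boldsymbol\pi_\alpha$ as all $\epsilon_i\to0$. Appendix A uses only this limit, so it covers that case too.

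## 5 Error bound and a numerical example

The proof needs no rate of convergence in (3), but such a rate translates into an error bound. Let $d(s)$ be the largest total variation distance between a row of $e^{s\mathbb F_\alpha}$ and $\boldsymbol\pi_\alpha$, over all rows and all $\alpha$. Put $\theta=\int_0^\infty d(s)\,ds$, and let $\lambda>0$ satisfy $\lambda\ge\max_a|q^{\rm slow}_{a,a}|$. The following is proved in Appendix B.

**Corollary 5.1** *Under Assumption 3.1, $\theta$ is finite, and the distance between the two laws in (7) is at most*

$$d(t/\epsilon)+\epsilon\lambda\theta\,(2+\lambda t).$$

*For the slow trajectories alone, the distance is at most $\epsilon\lambda\theta\,(1+\lambda t)$.*

Thus (6) holds uniformly on compact subsets of $(0,\infty)$, and the slow marginal converges uniformly on bounded intervals.

**Example 5.1** Consider the binary network $X_1\to X_2\to X_3$ in Example 5.1 of Friedman and Kupferman. The fast component $X_2$ flips at rates $2/\epsilon$ and $3/\epsilon$, so $d(s)=\frac35e^{-5s}$ and $\theta=\frac3{25}$. The slow components flip at rates at most $2$ and $6$, so we may take $\lambda=8$. The reduced network then gives the probability of every event concerning $(X_1,X_3)$ on $[0,t]$ to within $0.96\,\epsilon\,(1+8t)$.

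## 6 Discussion

We have derived the reduction theorem from the limit of a finite matrix product. The theorem is known, and so is the clock construction (see Ethier and Kurtz [1986], Section 4.10, for adding jumps to a Markov process). Our contribution is the observation that conditioning on this clock makes the usual estimates unnecessary.

The analytic proofs need such estimates to control the error in the master equation. The sketch of Friedman and Kupferman requires a stability argument to pass from convergence of the integral equation to convergence of its solution. Expansion methods solve a Poisson equation for $\mathbb Q^{\rm fast}$ and bound a remainder, with an additional initial-layer term for general initial data. Burgarth et al. [2019] use spectral projections and reduced resolvents, and estimate the persistent and decaying modes separately. None of these steps occurs in Appendix A.

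The closest analytic argument is the termwise passage to the limit in the Dyson–Phillips series, a known way to handle bounded perturbations of convergent semigroups (see Bobrowski [2016]). Indeed, summing our formula (9) over the intermediate states and averaging over the clock gives that series for the splitting $(\mathbb Q^{\rm fast}/\epsilon-\lambda\mathbb I)+(\mathbb Q^{\rm slow}+\lambda\mathbb I)$. In the series argument one derives the expansion, finds a summable majorant, takes the limit of each iterated integral, and resums. The result concerns transition matrices, and convergence of trajectories needs a further argument. With the clock, each term is already the probability of a trajectory. No majorant has to be found and nothing has to be resummed, and (6) and (7) are proved together.

Among proofs for trajectories, that of Lahbabi and Legoll [2013] combines a Poisson equation, martingale estimates, tightness, and uniqueness for a martingale problem. The closest probabilistic work is Kagan et al. [2025], which also avoids martingale problems. It follows the actual slow jump times, whose law depends on $\epsilon$. It must therefore find the limit law of the first jump, extend this to successive jumps, and control the number of jumps before a given time. Our candidate times have the same law for every $\epsilon$, so these three steps disappear.

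Several of these methods reach well beyond finite Markov processes, for instance to unbounded slow rates or quantum dynamics. The clock requires bounded slow rates, which a finite CTBN always has.

## A Proof of Theorem 3.1

**The clock.** Let $\mathbb A$ be a rate matrix and $\mathbb K$ a stochastic matrix on the same finite set. Draw a Poisson process of rate $\lambda$, whose points we call *rings*. Let a process evolve according to $\mathbb A$ between rings and take one $\mathbb K$-step at each ring. Since the clock has stationary independent increments, this is a time-homogeneous Markov process. Distinguishing between no ring, one ring, and more, its transition matrix over a short time $h$ is

$$(1-\lambda h)(\mathbb I+h\mathbb A)+\lambda h\,\mathbb K+O(h^2).$$

Its rate matrix is therefore $\mathbb A+\lambda(\mathbb K-\mathbb I)$.

Fix $\lambda>0$, independent of $\epsilon$, with $\lambda\ge\max_a|q^{\rm slow}_{a,a}|$. Set

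$$\mathbb K=\mathbb I+\mathbb Q^{\rm slow}/\lambda,\qquad \tilde k_{\alpha,\beta}=\boldsymbol\pi_\alpha\mathbb K_{\alpha\beta}\mathbf 1. \tag{8}$$

The matrix $\mathbb K$ is stochastic, hence so is $\tilde{\mathbb K}=(\tilde k_{\alpha,\beta})$. By (4), $\tilde{\mathbb Q}=\lambda(\tilde{\mathbb K}-\mathbb I)$, which is a rate matrix. Using a single clock, we may thus construct $X$ from the pair $(\mathbb Q^{\rm fast}/\epsilon,\mathbb K)$ and $\tilde Y$ from the pair $(0,\tilde{\mathbb K})$.

**The limit.** Condition on the clock. Almost surely, its rings cut $[0,t]$ into finitely many gaps, of lengths $\tau_0,\dots,\tau_n>0$. Both $Y$ and $\tilde Y$ are constant on each gap. Let $\boldsymbol\mu_\alpha$ be the row vector $(p_{(\alpha,\zeta)}(0))_\zeta$. The conditional probability that $Y$ takes the values $\alpha_0,\dots,\alpha_n$ on the successive gaps and that $Z(t)=\zeta$ is the $\zeta$-entry of

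$$\boldsymbol\mu_{\alpha_0}\,e^{\tau_0\mathbb F_{\alpha_0}/\epsilon}\;\mathbb K_{\alpha_0\alpha_1}\,e^{\tau_1\mathbb F_{\alpha_1}/\epsilon}\cdots\mathbb K_{\alpha_{n-1}\alpha_n}\,e^{\tau_n\mathbb F_{\alpha_n}/\epsilon}. \tag{9}$$

As $\epsilon\to0$, the exponential with index $k$ tends to $\mathbf 1\boldsymbol\pi_{\alpha_k}$, by (3). The $\zeta$-entry of (9) therefore tends to

$$(\boldsymbol\mu_{\alpha_0}\mathbf 1)(\boldsymbol\pi_{\alpha_0}\mathbb K_{\alpha_0\alpha_1}\mathbf 1)\cdots(\boldsymbol\pi_{\alpha_{n-1}}\mathbb K_{\alpha_{n-1}\alpha_n}\mathbf 1)\,\pi_{\zeta|\alpha_n}
=\tilde p_{\alpha_0}(0)\,\tilde k_{\alpha_0,\alpha_1}\cdots\tilde k_{\alpha_{n-1},\alpha_n}\,\pi_{\zeta|\alpha_n}. \tag{10}$$

This is the conditional probability that $\tilde Y$ takes the values $\alpha_0,\dots,\alpha_n$ and that $\tilde Z=\zeta$.

For a given clock there are finitely many lists $(\alpha_0,\dots,\alpha_n,\zeta)$, so the total variation distance $\Delta_\epsilon\le1$ between the two conditional laws tends to zero. The clock and the list determine the pair in (7). Hence the distance between the laws in (7) is at most $\mathrm E[\Delta_\epsilon]$, which tends to zero by bounded convergence. This proves (7), and evaluation at time $t$ gives (6). ∎

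## B Proof of Corollary 5.1

We first recall Doeblin's argument. If $\mathbb F_\alpha$ has a unique stationary distribution, as it does under (3), then it has a single closed class. Some state is then accessible from every state, so its column in $e^{\mathbb F_\alpha}$ is bounded below by some $c\in(0,1)$, which we may choose independently of $\alpha$. Multiplication by $e^{\mathbb F_\alpha}$ thus contracts the distance between distributions by the factor $1-c$. This gives $d(s)\le(1-c)^{\lfloor s\rfloor}$, which implies both (3) and $\theta<\infty$.

Given the clock, the laws (9) and (10) are generated by the same sequence of random steps, with one difference in each gap. In (9) the fast state at the end of gap $k$ is drawn from a row of $e^{\tau_k\mathbb F_{\alpha_k}/\epsilon}$, and in (10) it is drawn from $\boldsymbol\pi_{\alpha_k}$. Exchanging these draws one at a time gives

$$\Delta_\epsilon\le\sum_{k=0}^n d(\tau_k/\epsilon).$$

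With probability $e^{-\lambda t}$ there is a single gap, of length $t$. A gap from $0$ to the first ring has length density $\lambda e^{-\lambda s}$ on $(0,t)$, and so does a gap from the last ring to $t$. The expected number of gaps between two rings with length in $ds$ is $\lambda^2(t-s)e^{-\lambda s}\,ds$. Therefore

$$\mathrm E[\Delta_\epsilon]\le e^{-\lambda t}d(t/\epsilon)+\int_0^t\big(2\lambda+\lambda^2(t-s)\big)e^{-\lambda s}\,d(s/\epsilon)\,ds\le d(t/\epsilon)+\epsilon\lambda\theta\,(2+\lambda t).$$

The draw in the last gap does not affect the slow trajectory. Omitting it removes the first term and replaces $2\lambda$ by $\lambda$, which gives the second bound. ∎

## References

A. Bobrowski. *Convergence of One-Parameter Operator Semigroups*. Cambridge University Press, 2016.

D. Burgarth, P. Facchi, H. Nakazato, S. Pascazio, and K. Yuasa. Generalized adiabatic theorem and strong-coupling limits. *Quantum*, 3:152, 2019. arXiv:1807.02036.

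S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

N. Friedman and R. Kupferman. Dimension reduction in singularly perturbed continuous-time Bayesian networks. In *Uncertainty in Artificial Intelligence*, 2006. Posted on arXiv in June 2012.

A. Jensen. Markoff chains as an aid in the study of Markoff processes. *Skandinavisk Aktuarietidskrift*, 36:87–91, 1953.

V. Kagan, E. Strickler, and D. Villemonais. Averaging principle for jump processes depending on fast ergodic dynamics. arXiv:2510.21284, 2025.

T. G. Kurtz. A limit theorem for perturbed operator semigroups with applications to random evolutions. *Journal of Functional Analysis*, 12:55–67, 1973.

T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*. Springer, 1992.

S. Lahbabi and F. Legoll. Effective dynamics for a kinetic Monte-Carlo model with slow and fast time scales. arXiv:1301.0266, 2013.

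U. Nodelman, C. R. Shelton, and D. Koller. Continuous time Bayesian networks. In *Uncertainty in Artificial Intelligence*, 2002.

G. A. Pavliotis and A. M. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

V. Rao and Y. W. Teh. Fast MCMC sampling for Markov jump processes and extensions. *Journal of Machine Learning Research*, 14:3295–3320, 2013.

G. Yin and Q. Zhang. *Continuous-Time Markov Chains and Applications: A Singular Perturbation Approach*. Springer, 1998.
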